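# Every Square-Summable Error Curve Is Possible for SHINE with Adjoint Broyden Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit models are trained with hypergradients, which normally require an iterative linear solve. SHINE replaces this solve by the quasi-Newton matrix of the forward pass, and extra "outer-problem-aware" updates make the estimate asymptotically exact. We determine how fast this happens for the full-memory adjoint Broyden version. Under the original assumptions, with Lipschitz derivatives, the errors are square-summable. Conversely, every real square-summable sequence is the error sequence of a smooth problem in dimension at most four. The problem can have an arbitrarily small contraction constant and arbitrarily fast forward convergence. With fixed problem constants and one extra update every $M$ iterations, reaching a small accuracy $\varepsilon$ in dimension $d\ge4$ takes $\Theta(Md/\varepsilon^2)$ iterations in the worst case. We also show that the unit-step residual variant can cycle, however strong the contraction. The BFGS version behaves differently: once its local regime is reached, it attains accuracy $\varepsilon$ within $O((Md/\varepsilon)\log(Md/\varepsilon))$ iterations at fixed conditioning.

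## 1 Introduction

Deep equilibrium models (Bai et al., 2019) and hyperparameter optimization (Pedregosa, 2016) both lead to the bi-level problem

$$\min_\theta\ \mathcal L(z^\star)\quad\text{subject to}\quad g_\theta(z^\star)=0 .$$

The forward pass computes $z^\star$, often by a quasi-Newton method. The gradient in $\theta$ then requires the inverse Jacobian of $g_\theta$. The SHINE method of Ramzi et al. (2022) uses the inverse of the last quasi-Newton matrix instead. Their Outer-Problem Awareness (OPA) adds matrix updates in the direction needed for the gradient. They prove that the resulting estimate converges for BFGS (their Theorem 3) and for the adjoint Broyden method (their Theorem 4), which is the version intended for equilibrium models.

Their conclusion raises two questions. The first concerns the rate of convergence of the estimate. The second is whether convergence of the forward iterates, assumed in their Theorem 4, can be deduced instead. They expect a contraction assumption to be more than enough.

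Dong et al. (2025) note that rate and complexity results for SHINE are still missing. The closest result we know is the qNBO analysis of Fang et al. (2025). It performs the extra BFGS updates in a separate loop at a fixed inner iterate, and its bounds correspond to a squared error of order $d/Q$ after $Q$ updates. We study the situation specific to SHINE, where the forward pass and OPA modify the same matrix.

Several of our tools have precedents. The upper bound for adjoint Broyden uses the classical Frobenius-norm argument (Broyden et al., 1973; Schlenkrich et al., 2010). Prescribing a quasi-Newton trajectory and interpolating a function through it is an established technique (Yuan, 1984; Mascarenhas, 2004), and our smooth interpolation is of the kind used by Liu et al. (2026). Our main theorem is in the spirit of the prescribed GMRES curves of Greenbaum et al. (1996). The new ingredient is that the *directions* of tiny forward residuals can undo the progress of OPA by any prescribed small amount, at only a quadratic cost.

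This paper makes four contributions.

- For adjoint Broyden with OPA, under the original assumptions with Lipschitz derivatives, the possible scalar error sequences are exactly the elements of $\ell^2$ (Theorems 1 and 2).
- We give matching upper and lower iteration bounds in the accuracy, dimension and OPA period (Theorems 1 and 3).
- For the unit-step residual variant, no contraction constant guarantees forward convergence, even when the inverse matrices stay bounded (Theorem 4).
- For BFGS with OPA in its local regime, we prove a bound that is nearly linear in $1/\varepsilon$, with the forward updates included (Theorem 5).

## 2 Hypergradient Estimation with a Shared Inverse

### 2.1 SHINE with Outer-Problem Awareness

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $Q_\sigma=I-\sigma\sigma^\top/|\sigma|^2$. Fix $\theta$ and put $g=g_\theta$, $J=\partial_zg_\theta$, $V=\partial_\theta g_\theta$ and $\ell=\nabla\mathcal L$. A subscript $\star$ denotes evaluation at $z^\star$. A $q$-contraction is a globally $q$-Lipschitz map with $q<1$.

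**SHINE.** Up to a common sign, the hypergradient and its estimate are

$$p^\star=\ell_\star^\top J_\star^{-1}V_\star,\qquad p_n=\ell(z_n)^\top B_n^{-1}V(z_n).$$

Start from $z_0=0$ and $B_0=I$, and fix a period $M\ge1$. Iteration $n$ has three steps.

1. If $M$ divides $n$, apply an *extra update* to $B_n$, giving $\hat B_n$. Otherwise set $\hat B_n=B_n$.
2. Set $s_n=-\alpha_n\hat B_n^{-1}g(z_n)$ and $z_{n+1}=z_n+s_n$.
3. Apply a *regular update* to $\hat B_n$, giving $B_{n+1}$.

This is the schedule of Ramzi et al. (2022, Appendix A), with full memory, and we use it for both update formulas. Let $\hat p_n$ be the estimate computed with $\hat B_n$, and define

$$T(\varepsilon)=\inf\{n:\ |p_n-p^\star|\le\varepsilon\}.$$

A lower bound on $T(\varepsilon)$ applies to every stopping rule.

**Adjoint Broyden with OPA.** The update in direction $\sigma$ at a point $z$ is

$$B^+=B+\frac{\sigma\sigma^\top}{|\sigma|^2}\,\bigl(J(z)-B\bigr),\tag{1}$$

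and it is skipped if $\sigma=0$. The extra update uses $\sigma=B_n^{-\top}\ell(z_n)$ at $z_n$. The regular update is made at $z_{n+1}$. Ramzi et al. do not specify its direction, so we consider both standard choices (Schlenkrich et al., 2010):

$$\sigma_n=g(z_{n+1})\quad\text{(residual)},\qquad \sigma_n=\bigl(J(z_{n+1})-\hat B_n\bigr)s_n\quad\text{(tangent)}.$$

**BFGS with OPA.** Here $g$ is a gradient and $\theta$ is a scalar. The update with a pair $(s,y)$ is

$$B^+=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{y^\top s},\qquad y=g(z_n+s)-g(z_n).\tag{2}$$

The regular update uses $s=s_n$. The extra update uses $s=t_nB_n^{-1}V(z_n)$ with $t_n>0$.

### 2.2 Square-summability of the error

**Assumption 1 (Convergence, smoothness and bounded inverses).**

1. $\sum_n|z_n-z^\star|<\infty$, where $g(z^\star)=0$.
2. $J$, $V$ and $\ell$ are Lipschitz near $z^\star$, and $J_\star$ is invertible.
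3. All $B_n$ and $\hat B_n$ are invertible, with uniformly bounded inverses.

*Remark.* These are the hypotheses of Theorem 4 of Ramzi et al., except that $V$ and $\ell$ are Lipschitz rather than continuous.

Let $K\ge1$ bound $\|B_n^{-1}\|$, $\|J_\star^{-1}\|$, $|\ell(z_n)|$ and $\|V(z_n)\|$ for all $n$. Put

$$\Delta_n=\|J(z_n)-J_\star\|+\|V(z_n)-V_\star\|+|\ell(z_n)-\ell_\star|,\qquad S=\|I-J_\star\|_F^2+\sum_n\Delta_n^2 .$$

Assumption 1 makes $K$ and $S$ finite.

**Theorem 1 (Upper bound for adjoint Broyden).** *Under Assumption 1, for any step sizes and any regular directions,*

$$\sum_n|p_n-p^\star|^2\le CM^2S,\qquad T(\varepsilon)\le \frac{CMS}{\varepsilon^2},$$

*where $C$ depends only on $K$.*

*Proof idea.* Up to perturbations, each extra update lowers $\|B-J_\star\|_F^2$ by at least a multiple of the squared error. See Appendix A.

In particular, $\min_{j\le n}|p_j-p^\star|=o(n^{-1/2})$. Since the iterates converge superlinearly, one might expect a much better bound. The next section rules this out.

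## 3 Results

All examples are evaluated at $\theta=0$. Put $d_0=3$ for the residual variant and $d_0=4$ for the tangent variant.

### 3.1 Equilibrium models: prescribing the error

**Theorem 2 (Every square-summable curve occurs).** *Fix either variant, $q\in(0,1)$ and $M\ge1$. Let $(a_n)_{n\ge0}$ be a real square-summable sequence and $(\eta_n)$ any positive sequence. There are a $C^\infty$ $q$-contraction $f$ of $\mathbb R^{d_0}$, a vector $v$ and a $C^\infty$ loss with the following property. On $g_\theta(z)=z-f(z)+\theta v$, unit-step adjoint Broyden with OPA satisfies Assumption 1 and, for every $n$,*

$$p_n-p^\star=a_n,\qquad 0<|z_{n+1}-z^\star|\le\eta_n|z_n-z^\star|^2 .$$

*Moreover, $\|B_n-I\|\le q$ and $|\hat p_n-p^\star|\ge q|a_n|/8$. For the residual variant, the loss is linear.*

*Proof idea.* One block of $B_n-J_\star$ is invisible to OPA. A regular update can use this block to reset the hypergradient error to a chosen small value, and the block loses only a quadratic amount. The required residuals lie in a subspace on which $B_n$ is already exact, so they do not slow the forward pass. See Appendix B.

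It follows that Theorem 4 of Ramzi et al. admits no last-iterate rate at all. Given any positive $b_n\to0$, a sufficiently sparse sequence $(a_n)$ has $\limsup|a_n|/b_n=\infty$.

The exponent $1/2$ for the best iterate is also optimal, as shown by $a_n=1/(\sqrt{n+2}\,\log(n+2))$. These errors are positive, so no convex combination of $p_0,\dots,p_n$ does better. Reading the estimate immediately after an extra update gains at most the factor $8/q$.

### 3.2 Equilibrium models: iteration complexity

In Theorem 2, the size of $v$ depends on the prescribed sequence. The next result has uniformly bounded data.

**Theorem 3 (Matching lower bound).** *Fix either variant, $d\ge d_0$, $q\in(0,1)$, $M\ge1$ and $0<\varepsilon\le q/256$. There are a $C^\infty$ $q$-contraction $f$ of $\mathbb R^d$ and a $C^\infty$ loss with the following property. On $g_\theta(z)=z-f(z)+\theta$, with $\theta\in\mathbb R^d$, unit-step adjoint Broyden with OPA satisfies Assumption 1 with $K=3$ and $S\le q^2d$, and*

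$$T(\varepsilon)\ge10^{-5}\,\frac{Mq^2d}{\varepsilon^2}.$$

*Proof idea.* The invisible block now has squared norm of order $q^2d$, and only one reset per period is needed. See Appendix B.

With Theorem 1, the worst case over runs with $K\le3$ and $S\le q^2d$ is therefore $\Theta(Mq^2d/\varepsilon^2)$ in this range. On the same examples, a Neumann series at $z^\star$ needs only $O(\log(1/\varepsilon))$ vector-Jacobian products for fixed $q$.

### 3.3 Equilibrium models: the contraction assumption

**Theorem 4 (Contraction does not ensure convergence).** *For every $q\in(0,1)$ there are a linear loss and two $C^\infty$ $q$-contractions $f$ of $\mathbb R^3$ such that, for every $M$, the unit-step residual variant applied to $g(z)=z-f(z)$ behaves as follows.*

1. *For the first map, parts 2 and 3 of Assumption 1 hold, but $(z_n,B_n)$ is periodic and $z_n$ does not converge.*
2. *For the second map, some $B_N$ is singular, although $|g(z_{n+1})|\le q|g(z_n)|$ for all $n<N$.*

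*Proof idea.* Alternating two nearly parallel update directions moves an eigenvalue of $B_n$ from $1$ towards $0$, although every Jacobian is close to $I$. One very long step then restarts the run. See Appendix C.

The second example also applies to any line search that accepts the unit step whenever $|g(z_{n+1})|\le q|g(z_n)|$.

### 3.4 Bi-level optimization: BFGS is faster

Suppose that $d\ge2$, that $J_\star$ is positive definite, and that $V_\star\ne0$. BFGS with OPA is invariant under linear changes of variables, with $B_0$ transformed accordingly. We use the coordinates $J_\star^{1/2}z$, in which the Hessian at the solution is $I$. In these coordinates, the relative error in the derivative of the solution is

$$\operatorname{err}_n=|B_n^{-1}V(z_n)-V_\star|\,/\,|V_\star| .$$

**Assumption 2 (Local regime of BFGS).** There are $\kappa\ge2$ and $n_0$ such that the following hold for all $n\ge n_0$, with $\delta_n=2^{n_0-n}$.

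1. $\alpha_n=1$ and $g(z_n)\neq0$.
2. The eigenvalues of $B_n$ and $\hat B_n$ lie in $[1/\kappa,\kappa]$.
3. $|V(z_n)-V_\star|\le\delta_n|V_\star|$, and each pair used at iteration $n$ satisfies $|y-s|\le\delta_n|s|$.

*Remark.* Consider a nonterminating run with superlinear convergence, eventually unit steps, and bounded matrices and inverses. This is the regime of Theorem 3 of Ramzi et al. Such a run satisfies Assumption 2 if $J$ and $V$ are Lipschitz near $z^\star$ and $t_n=|s_{n-1}|$, the choice they suggest. Indeed, the relative errors in part 3 are $O(|z_n-z^\star|+|s_n|+t_n)$.

**Theorem 5 (Upper bound for BFGS).** *Under Assumption 2, for every $0<\varepsilon\le1/2$ there is an index $n$ with $\operatorname{err}_n\le\varepsilon$ and*

$$n_0\le n\le n_0+C(\kappa)\,\frac{Md}{\varepsilon}\log\frac{Md}{\varepsilon}.$$

*Proof idea.* Only $O(d\log(Md/\varepsilon))$ regular updates change the matrix appreciably. Between them, the extra updates obey a discrete Riccati inequality. A persistent error forces eigenvalues of a compression of $B_n$ to move through a small window around $1/2$, and their total movement there is limited. See Appendix D.

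Assumption 2 remains true when $n_0$ is increased. For a run as in the remark, with $\ell$ Lipschitz, this gives

$$\min_{n\le j\le2n}|p_j-p^\star|=O(\log n/n).$$

Thus the error curve $(n+1)^{-2/3}$ occurs for adjoint Broyden but for no such BFGS run.

## 4 Conclusion and Discussion

With Lipschitz derivatives, the convergence theorem for adjoint Broyden with OPA can be strengthened to square-summability of the errors, and no further. Infinite smoothness, strong contraction and a fast forward solve do not change this. In the slow examples the cause is the sharing itself: the forward pass restores the error that OPA removes.

Our maps are smooth but not analytic, and they are worst cases rather than models of trained networks. The behaviour on analytic or generic problems is not settled here. Theorem 4 concerns the residual variant, and it does not exclude convergence theorems that combine a line search with control of $B_n^{-1}$. We make no optimality claim for Theorem 5.

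## Appendix A: Proof of square-summability (Theorem 1)

Write $E=B-J_\star$. For a unit vector $\sigma$, update (1) reads $E^+=Q_\sigma E+\sigma\sigma^\top(J(z)-J_\star)$. The two terms are Frobenius-orthogonal, so

$$\|E^+\|_F^2=\|E\|_F^2-|E^\top\sigma|^2+|(J(z)-J_\star)^\top\sigma|^2 .$$

Each point $z_n$ is used in at most two updates. Also $\|B^+-B\|\le|E^\top\sigma|+\|J(z)-J_\star\|$. Summing over all updates gives

$$\sum|E^\top\sigma|^2\le2S,\qquad\sum\|B^+-B\|^2\le8S.\tag{3}$$

Let $M$ divide $n$. Put $u=B_n^{-\top}\ell(z_n)$ and $\sigma=u/|u|$, with $\sigma=0$ if $u=0$. Since $E_n^\top u=\ell(z_n)-J_\star^\top u$,

$$|u-J_\star^{-\top}\ell(z_n)|\le K^3|E_n^\top\sigma| .$$

Hence $|p_n-p^\star|\le C(|E_n^\top\sigma|+\Delta_n)$, and (3) yields $\sum_j|p_{jM}-p^\star|^2\le CS$. This proves the bound on $T(\varepsilon)$.

For $jM\le n<(j+1)M$ we have

$$|p_n-p_{jM}|\le C\bigl(\|B_n-B_{jM}\|+\Delta_n+\Delta_{jM}\bigr).$$

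At most $M$ updates lead from $B_{jM}$ to $B_n$. Cauchy–Schwarz and (3) therefore give $\sum_n|p_n-p^\star|^2\le CM^2S$. ∎

## Appendix B: Proofs of the lower bounds (Theorems 2 and 3)

Here and in Appendix C we place the fixed point at the origin. A final translation gives $z_0=0$.

### B.1 Smooth interpolation

**Lemma 1.** *Let $(x_i)$ be a finite or infinite sequence of nonzero points with $|x_{i+1}|\le|x_i|/4$. Given vectors $c_i$ and matrices $A_i$, put $\nu_i=|c_i|/|x_i|+\|A_i\|$. In the infinite case, assume $\nu_i=O(|x_i|^k)$ for every $k$. Then there is a $C^\infty$ map $\phi$ with Lipschitz constant at most $3\sup_i\nu_i$ such that $\phi(0)=0$, $\phi'(0)=0$, $\phi(x_i)=c_i$ and $\phi'(x_i)=A_i$.*

*Proof.* Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ near $0$, supported in $\{|z|<1/2\}$, and with $|\nabla\chi|\le3$. Set

$$\phi(z)=\sum_i\chi\Bigl(\frac{z-x_i}{|x_i|}\Bigr)\bigl(c_i+A_i(z-x_i)\bigr).$$

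The summands are supported in the disjoint annuli $|x_i|/2<|z|<3|x_i|/2$. The first derivative of summand $i$ has norm at most $3\nu_i$, and its $k$th derivative is $O(\nu_i|x_i|^{1-k})$. All derivatives thus tend to zero at the origin faster than any power of $|z|$, so $\phi$ is smooth and flat there. ∎

### B.2 The matrix recursion

We first run the updates with a constant Jacobian, a constant loss gradient and freely chosen regular directions.

Let $\omega=q/8$. On $\mathbb R\times\mathbb R^m\times\mathbb R^m$, define

$$E(x,Y,Z)=\begin{pmatrix}0&0&x^\top\\0&0&Y\\0&0&Z\end{pmatrix}.$$

Fix $x_0\in\mathbb R^m$ with $|x_0|\le\omega$ and set

$$W=E(x_0,\omega I,\omega I),\qquad J=I-W,\qquad u_\star=(1,0,0),\qquad\ell=J^\top u_\star=(1,0,-x_0).$$

The matrix $E=B-J$ starts at $W$, and each update replaces it by $Q_\sigma E$. Hence $\|E\|\le\|W\|\le2\omega$ and $\|B-I\|\le q/2$ throughout.

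Call $E$ *admissible* if $E=E(x,Y,Z)$ with $Z$ symmetric and $Z\succeq\omega I$. In that case $\Gamma=(1-\omega)I+Z$ satisfies $I\preceq\Gamma\preceq2I$, and direct multiplication shows

$$B^{-\top}\ell=(1,0,h),\qquad h=-\Gamma^{-1}x.\tag{4}$$

So $(0,0,h)$ is the error in the adjoint vector $u_\star=J^{-\top}\ell$. Initially $h=-x_0$.

**Lemma 2.** *Let $E$ be admissible.*

1. *An extra update preserves admissibility, leaves $Y$ unchanged, and satisfies $\omega|h|\le|h^+|\le|h|$.*
2. *An update in a direction $(1,-b,0)$ with $|b|\le1$ preserves admissibility, and*
$$\|Y^+\|_F^2\ge\|Y\|_F^2-20\bigl(|h|^2+|h^+|^2\bigr).$$
3. *Suppose $\|Y\|_F^2\ge m\omega^2/4$ and $|h|\le\omega/16$. Then $b$ can be chosen in part 2 to give $|h^+|$ any value in $[0,\omega/16]$. If $m=1$, the sign of $h^+$ can also be chosen.*

*Proof.* (1) The direction is $u=(1,0,h)$. The last block of $E^\top u$ is $x+Zh=-(1-\omega)h$. Therefore $Y^+=Y$ and

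$$Z^+=Z+\frac{(1-\omega)hh^\top}{1+|h|^2}.$$

From $(E^+)^\top u=0$ we get $x^+=-Z^+h$, so $h^+=(\Gamma^+)^{-1}Z^+h$. The matrix $(\Gamma^+)^{-1}Z^+$ is symmetric with eigenvalues in $[\omega,1]$.

(2) Put $\xi=(x-Y^\top b)/(1+|b|^2)$. Then $x^+=x-\xi$, $Y^+=Y+b\xi^\top$ and $Z^+=Z$. By Pythagoras,

$$|x^+|^2+\|Y^+\|_F^2=|x|^2+\|Y\|_F^2-(1+|b|^2)|x-x^+|^2 .$$

Thus $\|Y\|_F^2$ falls by at most $4|x|^2+5|x^+|^2$. Now use $|x|\le2|h|$ and $|x^+|\le2|h^+|$.

(3) Choose a unit vector $b_0$ with $|Y^\top b_0|\ge\omega/2$. For $b=\tau b_0$,

$$x^+=\frac{\tau^2x+\tau Y^\top b_0}{1+\tau^2}.$$

This vanishes at $\tau=0$. Since $|x|\le\omega/8$, at $\tau=\pm1$ we have $|x^+|\ge3\omega/16$, and hence $|h^+|>\omega/16$. If $m=1$, these two endpoint values have opposite signs. The intermediate value theorem finishes the proof. ∎

Write $h_n$ for the vector (4) associated with $B_n$.

**Directions for Theorem 2.** Take $m=1$. Choose $\lambda>0$ with $\lambda^2\sum a_n^2\le\omega^2/256$, and put $x_0=-\lambda a_0$. At regular update $n$, use Lemma 2(3) to obtain $h_{n+1}=\lambda a_{n+1}$.

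This remains possible forever. Indeed, by parts 1 and 2, the total decrease of $Y^2$ up to any time is at most $40\lambda^2\sum a_n^2<3\omega^2/4$.

With $v=(0,0,1/\lambda)$, equation (4) gives $p_n-p^\star=a_n$. Part 1 gives the bound on $\hat p_n$.

**Directions for Theorem 3.** Take $m=\lfloor(d-d_0+2)/2\rfloor\ge d/5$ and $|x_0|=2\varepsilon\le\omega/16$. Let

$$N=\bigl\lceil3m\omega^2/(640\varepsilon^2)\bigr\rceil .$$

After each of the first $N$ extra updates, use the regular update to restore $|h|=2\varepsilon$. Each reset lowers $\|Y\|_F^2$ by at most $160\varepsilon^2$. Since $160\varepsilon^2(N-1)\le3m\omega^2/4$, all $N$ resets are possible.

At every other regular update, repeat the previous regular direction. During the first $N$ periods this changes nothing, because $Q_\sigma^2=Q_\sigma$.

Since $V=I$, we obtain $|p_n-p^\star|=2\varepsilon$ for all $n\le NM$, and $NM\ge10^{-5}Mq^2d/\varepsilon^2$. If $d-d_0$ is odd, extend $W$, $\ell$, $u_\star$ and the directions by one zero coordinate.

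### B.3 Realization by a forward pass

Normalize the chosen directions $\sigma_n$ to unit length. They all lie in $\ker W$. Take $r_0=1$ and

$$0<r_{n+1}\le(q/32)\,r_n^{\,n+2}.$$

For Theorem 2, also require $r_{n+1}\le\eta_nr_n^2/2$.

**Residual variant.** Put $\sigma_{-1}=\sigma_0$ and $z_n=\sum_{j\ge n}r_j\sigma_{j-1}$. Then $|z_n|/r_n\in[30/31,32/31]$. Apply Lemma 1 at these points with $c_n=z_{n+1}$ and $A_n=0$, and set

$$f(z)=Wz+\phi(z),\qquad\mathcal L(z)=\ell^\top z .$$

The Lipschitz constant of $f$ is at most $q/4+q/10$. Its fixed point is $0$, and

$$f'(z_n)=f'(0)=W,\qquad g(z_n)=z_n-z_{n+1}=r_n\sigma_{n-1}.$$

Every matrix in B.2 has the form $I-W+\Pi W$, with $\Pi$ a product of projections. It therefore acts as the identity on $\ker W$. By induction, the algorithm steps from $z_n$ to $z_{n+1}$, updates in the direction $\sigma_n$, and generates exactly the matrices of B.2. Here $\Delta_n=0$.

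**Tangent variant.** Prepend one coordinate, and write $\tilde B$ for the matrices of B.2. Put $z_n=(r_n,0)$ and $k_n=\sum_{j<n}r_{j+1}\sigma_j$. Then $|k_n|\le q/16$ and $|k_\infty-k_n|\le2r_{n+1}$. Apply Lemma 1 with

$$c_n=\bigl(r_{n+1},\ r_n(k_\infty-k_n)+r_{n+1}k_n\bigr),\qquad A_n=\begin{pmatrix}0&0\\k_\infty-k_n&0\end{pmatrix},$$

for which $\nu_n\le6r_{n+1}/r_n$. Set

$$f(z)=\begin{pmatrix}0&0\\-k_\infty&W\end{pmatrix}z+\phi(z),\qquad\mathcal L(z)=(0,u_\star)^\top\bigl(z-f(z)\bigr).$$

The Lipschitz constant of $f$ is at most $5q/16+9q/16<q$. By construction,

$$g(z_n)=(r_n-r_{n+1})(1,k_n),\qquad J(z_n)=\begin{pmatrix}1&0\\k_n&I-W\end{pmatrix},\qquad\nabla\mathcal L(z_n)=(k_n^\top u_\star,\ \ell).$$

We claim that the matrices at $z_n$ are $\begin{pmatrix}1&0\\k_n&\tilde B\end{pmatrix}$. This holds initially because $k_0=0$, and each part of an iteration preserves it:

- With $\tilde u=(1,0,h)$ we have $k_n^\top\tilde u=k_n^\top u_\star$. The extra direction is therefore $(0,\tilde u)$, and the extra update changes only $\tilde B$, as in B.2.
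- The step is $(r_{n+1}-r_n,0)$, so the next iterate is $z_{n+1}$.
- The tangent direction is a nonzero multiple of $(0,k_{n+1}-k_n)$, hence of $(0,\sigma_n)$. The regular update replaces $k_n$ by $k_{n+1}$ and changes $\tilde B$ as in B.2.

The true adjoint vector is $(0,u_\star)$. After extending $v$ by zero, the errors are thus those of B.2. Here $\Delta_n\le4r_{n+1}$.

In both variants, $\|I-J_\star\|\le5q/16$, all quasi-Newton matrices lie within $9q/16$ of $I$, and $|\nabla\mathcal L|\le2$. Assumption 1 follows, as do $K=3$ and $S\le q^2d$ in Theorem 3. The choice of $r_n$ gives the forward rate in Theorem 2. ∎

## Appendix C: Proof of nonconvergence (Theorem 4)

Let $e_1,e_2,e_3$ be the standard basis, $\mathcal L(z)=e_3^\top z$ and $\rho=q/100$. All prescribed points and values lie in the plane spanned by $e_1,e_2$, and we write them as pairs. All prescribed derivatives have the form $f'=\mu e_1e_2^\top$.

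**The matrices.** Consider $B=I-we_2^\top$ with $w$ in this plane. The third rows of $B$ and of the prescribed Jacobians all equal $e_3^\top$, so extra updates change nothing. For a regular direction $\sigma$ in the plane,

$$w^+=w+\frac{\sigma^\top(\mu e_1-w)}{|\sigma|^2}\,\sigma .$$

Also $\det B=1-e_2^\top w$, and $B^{-1}=I+we_2^\top/(1-e_2^\top w)$ when this is nonzero. We use two moves.

- **(a)** From $w=(0,h)$, take $\sigma=(1,\tau)$ and $\mu=\rho(1+\tau^2)+\tau h$. Then $w^+=(\rho,h+\rho\tau)$.
- **(b)** Take $\sigma=(1,0)$ and $\mu=0$. This sets the first entry of $w$ to zero.

Choose an integer $k$ so large that $\tau=(1-\rho^2)/(k\rho)\le\rho^3/2$. Starting from $w_0=0$, perform the pair (a), (b) $k$ times. This gives $w_{2k}=(0,1-\rho^2)$.

Then perform (a) with slope $\tau'=\rho-\delta/\rho$, where $0\le\delta<\rho^2$. With $N=2k+1$, we get $w_N=(\rho,1-\delta)$ and $\det B_N=\delta$.

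Let $\sigma_{n-1}$ and $\mu_n$ be the data of the move that produces $B_n$. Note that $|\mu_n|\le3\rho$.

**The iterates.** For $1\le n\le N$ put $g_n=\rho^n\sigma_{n-1}$, and define backwards

$$z_N=g_N,\qquad z_n=z_{n+1}+B_n^{-1}g_n .$$

For $n<N$ we have $|w_n|\le2$ and $\det B_n\ge\rho^2$, so

$$|B_n^{-1}g_n-g_n|\le2\tau\rho^{n-2}\le\rho^{n+1}.$$

Backward induction gives $|z_n-g_n|\le3\rho^{n+1}$ and $|z_n-\rho^ne_1|\le4\rho^{n+1}$. Prescribe $f(z_n)=z_n-g_n$ and $f'(z_n)=\mu_ne_1e_2^\top$.

**Breakdown.** Take $\delta=0$ and $z_0=e_1$, and prescribe $f(z_0)=z_1$ and $f'(z_0)=0$. Lemma 1 applies with $\nu_i\le7\rho$ and gives a $q$-contraction $f=\phi$. The run visits $z_1,\dots,z_N$, each residual ratio is at most $2\rho$, and $B_N$ is singular.

**Cycling.** For $\delta>0$, the next iterate is

$$z_{N+1}=z_N-B_N^{-1}g_N=-\frac{\rho^N\tau'}{\delta}\,w_N .$$

Choose $\delta$ so small that $|z_{N+1}|\ge1/\rho$, and put $z_0=\rho z_{N+1}$. Prescribe $f(z_{N+1})=z_0$ and $f(z_0)=z_1$, with zero derivative at both points. Lemma 1, applied in the order $z_{N+1},z_0,z_1,\dots,z_N$, again gives a $q$-contraction.

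The residual $(1-\rho)z_{N+1}$ is parallel to $w_N$, so the update at $z_{N+1}$ gives $B_{N+1}=I$. Hence $z_{N+2}=f(z_{N+1})=z_0$ and $B_{N+2}=I$. The run is periodic and nonconstant, and it uses finitely many matrices, all invertible. ∎

## Appendix D: Proof of the BFGS bound (Theorem 5)

Constants $C$ depend only on $\kappa$. Put

$$N=Md/\varepsilon,\qquad\vartheta=c_0N^{-4},\qquad\tau_0=(72\kappa^2)^{-2},\qquad\eta=\vartheta\sqrt{\tau_0}/4,$$

where $c_0=c_0(\kappa)>0$ is sufficiently small. Constants that multiply $\vartheta$ or $\delta_n$ will not depend on $c_0$.

Choose a multiple $n_1$ of $M$ such that

$$n_0\le n_1\le n_0+M+C\log N,\qquad\sum_{n\ge n_1}\delta_n\le c_0\eta/d .$$

We consider only iterations $n\ge n_1$.

In this appendix, $E=B^{-1}-I$ and $g_n=g(z_n)$. The inverse form of (2) is

$$(B^+)^{-1}=\Bigl(I-\frac{sy^\top}{s^\top y}\Bigr)B^{-1}\Bigl(I-\frac{ys^\top}{s^\top y}\Bigr)+\frac{ss^\top}{s^\top y}.$$

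It gives $E^+=Q_sEQ_s$ when $y=s$. For the actual updates it gives

$$\|E^+-Q_sEQ_s\|\le C\delta_n\le\eta.\tag{5}$$

### D.1 Few regular updates matter

Call iteration $n$ *active* if $|\hat E_ng_n|>\vartheta|g_n|$. If it is inactive, then $|\hat E_ns_n|\le\kappa^2\vartheta|s_n|$, because $\hat E_n$ commutes with $\hat B_n$. By (5),

$$\|B_{n+1}-\hat B_n\|\le C\vartheta\quad\text{at inactive iterations}.\tag{6}$$

**Lemma 3.** *The number $\Lambda$ of active iterations is at most $Cd\log N$.*

*Proof.* We use a regularized log-determinant, as in the elliptical potential argument (see Abbasi-Yadkori et al., 2011). For a square matrix $F$, set

$$R_F=(I+FF^\top/\eta^2)^{-1},\qquad\Phi(F)=-\log\det R_F\ge0,$$

$$[\xi]_F^2=\xi^\top R_F\xi=\min_x\bigl(|\xi-Fx|^2+\eta^2|x|^2\bigr).$$

The minimizer satisfies $Fx=(I-R_F)\xi$.

Define the *drop* of an update as $\tau=\Phi(E)-\Phi(Q_sEQ_s)\ge0$. The function $t\mapsto\log(1+t^2/\eta^2)$ is $1/\eta$-Lipschitz, so $|\Phi(F)-\Phi(F')|\le d\|F-F'\|/\eta$. By (5), the sum of all drops is at most

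$$d\log(1+\kappa^2/\eta^2)+C\le Cd\log N.\tag{7}$$

Normalize $|s|=1$ and write $Q=Q_s$. The determinant lemma gives

$$\tau\ge\Phi(E)-\Phi(QE)=-\log[s]_E^2.\tag{8}$$

We next show that, if $\tau\le1$, then for every $\xi$,

$$[\xi]_{E^+}\le4\bigl([\xi]_E+\sqrt\tau\,|\xi|\bigr).\tag{9}$$

This follows from three estimates.

- By (8), $s^\top(I-R_E)s\le\tau$, so $|s^\top(I-R_E)\xi|\le\sqrt\tau|\xi|$. Using the minimizer for $E$ as a trial vector for $QE$ gives $[\xi]_{QE}\le[\xi]_E+\sqrt\tau|\xi|$.
- We have $R_{QEQ}\succeq R_{QE}$, and the ratio of their determinants is at most $e^\tau$. Hence $R_{QEQ}\preceq e^\tau R_{QE}$.
- By (5) and the minimum formula, $[\xi]_{E^+}\le2[\xi]_{QEQ}$.

Now let $n$ be active. We have $g_{n+1}=-\hat E_ng_n+(y_n-s_n)$, where $y_n=g_{n+1}-g_n$ and $|y_n-s_n|\le\eta|g_n|$. Thus $|g_{n+1}|\ge\vartheta|g_n|/2$, and the trial vector $x=-g_n$ gives

$$[g_{n+1}]_{\hat E_n}\le2\eta|g_n|\le\sqrt{\tau_0}\,|g_{n+1}| .$$

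At most two updates lead from $\hat E_n$ to $\hat E_{n+1}$. If their drops are at most $\tau_0$, then (9) gives $[g_{n+1}]_{\hat E_{n+1}}\le36\sqrt{\tau_0}|g_{n+1}|$. Since $\hat B_{n+1}$ commutes with $R_{\hat E_{n+1}}$,

$$[s_{n+1}]_{\hat E_{n+1}}\le36\kappa^2\sqrt{\tau_0}\,|s_{n+1}|=|s_{n+1}|/2 .$$

By (8), the next drop is then at least $\log4$.

In every case, iteration $n$ or $n+1$ contains a drop larger than $\tau_0$. The claim follows from (7). ∎

### D.2 A Riccati inequality for extra updates

Let $v=V_\star/|V_\star|$, and let $P$ be the orthogonal projection onto $v^\perp$. For a symmetric $B$ with spectrum in $[1/\kappa,\kappa]$, define

$$G=PB|_{v^\perp},\qquad w=-G^{-1}PBv,\qquad a=1+|w|^2 .$$

Both $G$ and $w$ are Lipschitz functions of $B$, with constants depending only on $\kappa$. Since $PB(v+w)=0$, we have $v+w=B^{-1}v/(v^\top B^{-1}v)$. In particular, $a\le\kappa^2$.

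The *exact* extra update, with $y=s=B^{-1}v$, is

$$B^+=B-\frac{vv^\top}{v^\top B^{-1}v}+\frac{(v+w)(v+w)^\top}{a}.$$

It preserves the spectral bounds, because $E^+=Q_sEQ_s$, and it satisfies $B^+(v+w)=v+w$. Consequently,

$$G^+=G+\frac{ww^\top}{a},\qquad w^+=w-(G^+)^{-1}w,\qquad|(B^+)^{-1}v-v|=|E^+w|\le\kappa|w|.\tag{10}$$

For $|\gamma-1/2|\le1/(10\kappa)$, put

$$\zeta=\frac{1-\gamma}{\gamma},\qquad X(B)=1+\kappa^{-2}\,w^\top(G-\gamma I)^{-1}w .$$

**Lemma 4.** *If $G-\gamma I$ and $G^+-\gamma I$ are invertible and have the same inertia, then $X(B)>0$ and*

$$X(B^+)+\frac{\zeta^2}{X(B)}\le1+\zeta^2-\frac{|w|^2}{\kappa^4}.$$

*Proof.* Let $\beta=w^\top(G-\gamma I)^{-1}w$, and define $\beta^+$ likewise from $B^+$. The ratio of the two determinants is $1+\beta/a>0$. Since $a\le\kappa^2$, this gives $X(B)>0$. By Sherman–Morrison,

$$\alpha:=w^\top(G^+-\gamma I)^{-1}w=\beta-\frac{\beta^2}{a+\beta}\le\beta-\frac{\beta^2}{\kappa^2+\beta}=\kappa^2\Bigl(1-\frac1{X(B)}\Bigr).$$

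Put $\xi=(G^+)^{-1}w$, so that $w=G^+\xi$ and $w^+=(G^+-I)\xi$. The polynomial identity

$$(1-\gamma)^2t^2-\gamma^2(t-1)^2=(t-\gamma)\bigl((1-2\gamma)t+\gamma\bigr)$$

gives

$$\zeta^2\alpha-\beta^+=\gamma^{-2}\,\xi^\top\bigl((1-2\gamma)G^++\gamma I\bigr)\xi\ \ge\ |\xi|^2\ \ge\ |w|^2/\kappa^2 .$$

The first inequality uses $\kappa|1-2\gamma|\le1/5\le\gamma(1-\gamma)$. Substitute the bound on $\alpha$ and divide by $\kappa^2$. ∎

The next lemma is a form of the classical discrete Sturm comparison.

**Lemma 5.** *Let $L\ge2$. If $X_0,\dots,X_{L-1}>0$ satisfy $X_j+\zeta^2/X_{j-1}\le1+\zeta^2-\mu^2$ for $1\le j<L$, then*

$$\mu^2\le(1-\zeta)^2+\zeta\pi^2/L^2 .$$

*Proof.* With $\varphi_j=\sin(\pi j/L)$,

$$\sum_{j=1}^{L-1}\varphi_j^2\Bigl(X_j+\frac{\zeta^2}{X_{j-1}}\Bigr)=\sum_{j=0}^{L-1}\Bigl(\varphi_j^2X_j+\frac{\zeta^2\varphi_{j+1}^2}{X_j}\Bigr)\ge2\zeta\sum_{j=0}^{L-1}\varphi_j\varphi_{j+1}=2\zeta\cos\frac\pi L\,\sum_{j=1}^{L-1}\varphi_j^2 .$$

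Hence $\mu^2\le1+\zeta^2-2\zeta\cos(\pi/L)$, which implies the claim. ∎

### D.3 Counting eigenvalue movement

Set

$$\mu=\frac{\varepsilon}{4\kappa^3},\qquad L=\lceil5/\mu\rceil,\qquad\mathcal I=\Bigl[\frac12-\frac\mu{10},\ \frac12+\frac\mu{10}\Bigr].$$

Clip each ordered eigenvalue of $G$ to $\mathcal I$. The *movement* of an update is the sum of the absolute changes of these $d-1$ clipped values.

Suppose that $\operatorname{err}_n>\varepsilon$ for all $n_1\le n\le n_1+bLM$. Divide these iterations into $b$ blocks, each made of $L$ periods of length $M$.

**Claim.** A block without active iterations has total movement at least $|\mathcal I|/2$.

Suppose not. The ranges of the clipped eigenvalues in the block then lie in $d-1$ intervals of total length less than $|\mathcal I|/2$. So some $\gamma\in\mathcal I$ has distance at least $\varrho=|\mathcal I|/(4d)$ from these intervals and from the ends of $\mathcal I$. Throughout the block, $G-\gamma I$ has constant inertia and an inverse of norm at most $1/\varrho$.

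Let $B^{(0)},\dots,B^{(L)}$ be the matrices at the period boundaries of the block, with associated $G_j$ and $w_j$. By Assumption 2, an actual extra update differs from the exact one by at most $C\delta_n$. Together with (6), this gives

$$\|B^{(j+1)}-(B^{(j)})^+\|\le CM\vartheta\qquad(0\le j<L).$$

For small $c_0$, there are three consequences.

- By (10), $\varepsilon<\kappa|w_j|+CM\vartheta$. Hence $|w_j|\ge\varepsilon/(2\kappa)$, that is, $|w_j|^2/\kappa^4\ge4\mu^2$.
- Since $CM\vartheta\le\varrho/2$, the matrix $G_j^+-\gamma I$ has the same inertia as $G_{j+1}-\gamma I$, and its inverse has norm at most $2/\varrho$.
- We have $|X(B^{(j+1)})-X((B^{(j)})^+)|\le CM\vartheta/\varrho^2\le\mu^2$, because $Md^2\vartheta\le c_0\varepsilon^4$.

By Lemma 4, the numbers $X_j=X(B^{(j)})$ satisfy the hypotheses of Lemma 5. But $|1-\zeta|\le\mu/2$ and $\zeta\le3/2$, so that lemma gives

$$\mu^2\le\Bigl(\frac14+\frac{3\pi^2}{50}\Bigr)\mu^2<\mu^2 .$$

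This contradiction proves the claim.

**Total movement.** An exact extra update increases $G$. Hence an actual extra update, or an inactive regular update, causes downward movement at most $Cd\vartheta$.

An active update subtracts one positive semidefinite rank-one matrix and adds another. Thus $\lambda_i(G^+)\ge\lambda_{i-1}(G)$, with eigenvalues in increasing order and $\lambda_0=-\infty$. After clipping, the downward changes telescope to at most $|\mathcal I|$.

Total upward movement exceeds total downward movement by at most $d|\mathcal I|$. At least $b-\Lambda$ blocks contain no active iteration, so the claim gives

$$(b-\Lambda)\frac{|\mathcal I|}2\le(d+2\Lambda)|\mathcal I|+CbLMd\vartheta .$$

For small $c_0$, the last term is at most $b|\mathcal I|/4$. Hence $b\le4d+10\Lambda$.

By Lemma 3, some $n\ge n_1$ with

$$n\le n_1+(4d+10\Lambda+1)LM\le n_0+CN\log N$$

therefore satisfies $\operatorname{err}_n\le\varepsilon$. ∎
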